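# A Short Convergence Proof for Multi-Instance Dimensionality Reduction via Sparsity and Orthogonality

Claude

*Autonomous unpublished manuscript*

**We give a short proof of the convergence theorem of Zhu, Liao, and Ng for MI-ALM, their augmented Lagrangian method for sparse and orthogonal dimensionality reduction. The theorem states that if the subproblems are solved to the prescribed tolerances and the iterates form a bounded infinite sequence, then every cluster point satisfies the first-order optimality conditions. Our proof has two steps. One telescoping inequality gives feasibility, whether or not the penalty parameter stays bounded. One matrix identity, which is preserved under limits, gives both Lagrange multipliers in closed form. No constraint qualification is verified and no matrix is inverted. Under the same hypotheses, the argument also shows that the constraint violations are summable.**

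## 1 Introduction

Multi-instance (MI) learning deals with labeled bags of unlabeled instances, where a bag is positive exactly when one or more of its instances is positive (Dietterich, Lathrop, & Lozano-Pérez, 1997). For instances with many features, Sun, Ng, and Zhou (2010) proposed learning a sparse projection matrix with orthonormal columns. Zhu, Liao, and Ng (2018) introduced the MI-ALM algorithm for this problem. It keeps two copies of the matrix, one for orthogonality and one for sparsity, and couples them through an augmented Lagrangian. Their main theorem (theorem 1 of that paper) says that the cluster points of a bounded sequence of iterates satisfy the first-order optimality conditions.

**1.1 Related Work on Convergence.** MI-ALM is a safeguarded augmented Lagrangian method in the sense of Andreani, Birgin, Martínez, and Schuverdt (2007). Chen, Ji, and You (2016) and Zhu, Zhang, Chu, and Liao (2017) adapted such methods to nonsmooth problems with orthogonality constraints, and Zhu et al. (2018) build on the latter work. Deng and Peng (2019) proved a similar theorem on compact manifolds under the linear independence constraint qualification (LICQ). De Marchi, Jia, Kanzow, and Mehlitz (2023) treated general composite problems, obtaining stationarity at feasible cluster points under a regularity condition. Kanzow and Krüger (2026) showed, for locally Lipschitz objectives, that primal-dual cluster points are stationary, and they bounded the multipliers under a Polyak-Łojasiewicz constraint qualification.

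We borrow two ideas. The first is that a Lipschitz nonsmooth term bounds the multiplier of a splitting constraint, so that the violation is at most a constant divided by the penalty. Xu, Jiang, Liu, and So (2024, equations 3.23 and 3.35) use this for a method that increases the penalty at every iteration. The second is that stationarity under the constraint $A^TA=I$ can be written as $GA^T=AG^T$, where $G$ is the gradient, and that the multiplier can then be read off from $G^TA$. This is familiar from smooth optimization (Edelman, Arias, & Smith, 1998; Wen & Yin, 2013).

**1.2 Motivation.** The usual convergence proof for an adaptive penalty has two laborious parts. Feasibility is proved twice, once for a bounded penalty and once for an unbounded one. The sequences of multipliers are then controlled through a rank or regularity argument. In this letter, we replace the first part by a single inequality and avoid the second by defining the multipliers only at the limit point.

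Section 2 states the problem, the algorithm, and the theorem. Section 3 compares the argument with earlier ones, and section 4 concludes. The complete proof is in appendix A.

## 2 Dimensionality Reduction

We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, $\|\cdot\|_1$ for the sum of the absolute values of the entries, and $\|\cdot\|_\infty$ for their maximum.

**2.1 The Optimization Problem.** For $d\le D$ and $\alpha>0$, consider

$$
\min_{A\in\mathbb R^{D\times d},\ w\in\mathbb R^d}\ f(A,w)+\alpha\|A\|_1
\quad\text{subject to}\quad A^TA=I_d. \tag{2.1}
$$

In MI learning, with instances $x_{i,j}\in\mathbb R^D$, bag labels $y_i\in\{0,1\}$, and softmax parameter $\beta$, the loss is

$$
f(A,w)=\sum_i\left(\frac{\sum_j P_{i,j}e^{\beta P_{i,j}}}{\sum_j e^{\beta P_{i,j}}}-y_i\right)^2,
\qquad
P_{i,j}=\frac{1}{1+\exp(-w^TA^Tx_{i,j})}.
$$

This function is continuously differentiable, and we use nothing else about it.

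Let $\delta(A)$ be $0$ when $A^TA=I_d$ and $+\infty$ otherwise. The split form of problem 2.1 is

$$
\min_{A,B,w}\ f(B,w)+\alpha\|B\|_1+\delta(A)
\quad\text{subject to}\quad A=B. \tag{2.2}
$$

A point $(A,B,w)$ satisfies the *first-order optimality conditions of problem 2.2* if $A=B$, $A^TA=I_d$, and

$$
\nabla_Bf(B,w)+\alpha v-\Lambda=0,\qquad
\Lambda+2A\Gamma=0,\qquad
\nabla_wf(B,w)=0 \tag{2.3}
$$

for some $v\in\partial\|B\|_1$, some $\Lambda\in\mathbb R^{D\times d}$, and some symmetric $\Gamma\in\mathbb R^{d\times d}$. A point $(A,w)$ satisfies the *first-order optimality conditions of problem 2.1* if $A^TA=I_d$ and

$$
\nabla_Af(A,w)+\alpha v+2A\Gamma=0,\qquad \nabla_wf(A,w)=0 \tag{2.4}
$$

for some $v\in\partial\|A\|_1$ and some symmetric $\Gamma$. These are conditions A.1 and A.2 of Zhu et al. (2018).

Here $\partial$ is the limiting subdifferential. Recall that $z$ is a Fréchet subgradient of $h$ at a point $x$ where $h$ is finite if

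$$
h(x')\ge h(x)+\langle z,x'-x\rangle+o(\|x'-x\|).
$$

The set $\partial h(x)$ consists of the limits of Fréchet subgradients at points $x_n\to x$ with $h(x_n)\to h(x)$. For convex functions it is the usual subdifferential. In particular,

$$
\partial\|B\|_1=\{v:\ \|v\|_\infty\le1,\ \langle v,B\rangle=\|B\|_1\}. \tag{2.5}
$$

**2.2 The MI-ALM Algorithm.** Iteration $k$ works with the scaled augmented Lagrangian

$$
L_k(A,B,w)=\frac{f(B,w)+\alpha\|B\|_1+\delta(A)+\langle\bar\Lambda_{k-1},A-B\rangle}{\rho_{k-1}}+\frac12\|A-B\|_F^2 .
$$

We denote the constraint violation by $r_k=\|A_k-B_k\|_\infty$.

> **Algorithm 1: MI-ALM** (Zhu et al., 2018).
>
> **Input:** tolerances $\epsilon_k\downarrow0$; constants $\tau\in(0,1)$, $\mu>1$, and $\rho_0>0$; a starting point $(A_0,B_0,w_0)$; a bounded box $[\Lambda_{\min},\Lambda_{\max}]$ containing $\bar\Lambda_0$.
>
> For $k=1,2,\ldots$:
>
> **Step 1.** Find $(A_k,B_k,w_k)$ with $A_k^TA_k=I_d$ such that some $\xi_k\in\partial L_k(A_k,B_k,w_k)$ has $\|\xi_k\|_\infty\le\epsilon_{k-1}/\rho_{k-1}$.
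>
> **Step 2.** Set $\Lambda_k=\bar\Lambda_{k-1}+\rho_{k-1}(A_k-B_k)$, and let $\bar\Lambda_k$ be its projection onto the box.
>
> **Step 3.** Set $\rho_k=\rho_{k-1}$ if $r_k\le\tau r_{k-1}$, and $\rho_k=\mu\rho_{k-1}$ otherwise.

The theorem concerns infinite sequences, so we have omitted the stopping test.

Two elementary rules make step 1 explicit. Adding a $C^1$ function shifts the subdifferential by its gradient. The subdifferential of a sum of proper lower semicontinuous functions of separate variables is the product of their subdifferentials (Rockafellar & Wets, 2009, exercise 8.8(c) and proposition 10.5). Hence, as in equation 2.7 of Zhu et al. (2018),

$$
\rho_{k-1}\xi_k=\big(Z_k+\Lambda_k,\ \ \nabla_Bf(B_k,w_k)+\alpha v_k-\Lambda_k,\ \ \nabla_wf(B_k,w_k)\big) \tag{2.6}
$$

for some $Z_k\in\partial\delta(A_k)$ and $v_k\in\partial\|B_k\|_1$.

**Theorem 1.** *Suppose that $f$ is continuously differentiable and that algorithm 1 generates a bounded infinite sequence $\{(A_k,B_k,w_k)\}$. Then:*

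*i. The constraint violations are summable: $\sum_k\|A_k-B_k\|_\infty<\infty$.*

*ii. For every cluster point $(A_*,B_*,w_*)$, the first-order optimality conditions of problem 2.2 hold at $(A_*,B_*,w_*)$, and those of problem 2.1 hold at $(A_*,w_*)$.*

Part ii is the theorem of Zhu et al. (2018), and part i is obtained along the way. As in the original, the statement applies however step 1 is carried out. Their theorem 2, on a particular inner solver, is a separate statement that we neither use nor reprove.

## 3 Comparison with Earlier Proofs

Table 1 compares appendix A with the original proof and with two later proofs for closely related algorithms with an adaptive penalty. The later proofs cover other classes of problems, so the comparison concerns only the reasoning they use.

Table 1: Ingredients of the Convergence Proofs.

| Proof | Feasibility | Existence of Multipliers |
|---|---|---|
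| Zhu et al. (2018), appendix A | Bounded and unbounded penalties treated separately, with a limit in the scaled system for the latter | Full column rank of a block matrix, inversion of its Gram matrix, and a limit of the resulting formula |
| Deng and Peng (2019), theorem 5.1 and lemma 5.1 | The same two cases, with LICQ in the second | Normalization and contradiction, nested subsequences, and a lemma verifying LICQ |
| Kanzow and Krüger (2026), theorems 3.4 and 3.7 | The same two cases, given bounded multipliers | A separate boundedness theorem under a constraint qualification |
| This letter | Summation of inequality A.2 | Two explicit formulas at the limit point |

The first saving comes from reading the three blocks of equation 2.6 separately. The middle block alone bounds $\Lambda_k$, before anything is known about feasibility. Each failure of the test in step 3 can then be charged to a decrease in $1/\rho_k$, and the total decrease is at most $1/\rho_0$. We do not know an earlier source for the resulting inequality, although complexity analyses also combine the two outcomes of the test (see, e.g., Liu & O'Neill, 2026).

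The second saving comes from the identity $Z_kA_k^T=A_kZ_k^T$. It involves no unknown multiplier and is preserved under limits, so a sequence of multipliers for the orthogonality constraint is never introduced.

## 4 Conclusion

For bounded sequences generated by MI-ALM, first-order optimality of the cluster points follows from one summation and one passage to a subsequence. The proof applies to every continuously differentiable loss and also shows that the gaps between the sparse and orthogonal copies of the projection matrix are summable.

## Appendix A: The Convergence of the MI-ALM Algorithm

We first record the only fact about orthogonality that we need. It is standard, and we include its proof.

**Lemma 1.** *If $A^TA=I_d$ and $Z\in\partial\delta(A)$, then $ZA^T=AZ^T$.*

**Proof of Lemma 1.** The identity is preserved under limits, so we may assume that $Z$ is a Fréchet subgradient. The matrix $K=ZA^T-AZ^T$ is skew-symmetric, so $\delta(e^{tK}A)=0$ for all $t$. Therefore $\langle Z,e^{tK}A-A\rangle\le o(t)$ as $t\downarrow0$. Dividing by $t$ and taking the limit gives

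$$
0\ge\langle Z,KA\rangle=\langle ZA^T,K\rangle=\tfrac12\|K\|_F^2 .
$$

Thus $K=0$. $\square$

**Proof of Theorem 1.** Put $G_k=\nabla_Bf(B_k,w_k)+\alpha v_k$. By step 1 and equation 2.6,

$$
Z_k+\Lambda_k\to0,\qquad G_k-\Lambda_k\to0,\qquad \nabla_wf(B_k,w_k)\to0. \tag{A.1}
$$

i. The iterates are bounded, $\nabla f$ is continuous, and $\|v_k\|_\infty\le1$. So $\{G_k\}$ is bounded, and hence so is $\{\Lambda_k\}$. Since $\bar\Lambda_{k-1}$ lies in the box, step 2 gives $r_k\le C/\rho_{k-1}$ for a constant $C$. It follows that, for every $k\ge1$,

$$
r_k\le\tau r_{k-1}+\frac{C\mu}{\mu-1}\left(\frac1{\rho_{k-1}}-\frac1{\rho_k}\right). \tag{A.2}
$$

Indeed, when the test in step 3 succeeds, this is the test itself, and when it fails, the last term equals $C/\rho_{k-1}$. Summing over $k=1,\ldots,n$ gives, for every $n$,

$$
(1-\tau)\sum_{k=1}^n r_k\le\tau r_0+\frac{C\mu}{(\mu-1)\rho_0}.
$$

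ii. We have $A_*^TA_*=I_d$ by step 1 and $A_*=B_*$ by part i. Choose a subsequence along which $(A_k,B_k,w_k)\to(A_*,B_*,w_*)$ and the bounded sequence $\{v_k\}$ converges, say to $v_*$. By equation 2.5, $v_*\in\partial\|B_*\|_1$. Define

$$
\Lambda_*=\nabla_Bf(B_*,w_*)+\alpha v_*,\qquad \Gamma_*=-\tfrac12\Lambda_*^TA_* .
$$

Along the subsequence, $G_k\to\Lambda_*$. So equation A.1 gives $Z_k\to-\Lambda_*$ and $\nabla_wf(B_*,w_*)=0$. By lemma 1, $Z_kA_k^T=A_kZ_k^T$, and in the limit

$$
\Lambda_*A_*^T=A_*\Lambda_*^T .
$$

Multiplying on the right by $A_*$ gives $\Lambda_*=-2A_*\Gamma_*$. Multiplying this on the left by $A_*^T$ gives $\Gamma_*=-\tfrac12A_*^T\Lambda_*=\Gamma_*^T$. Thus conditions 2.3 hold. Adding the first two of them and using $A_*=B_*$ gives conditions 2.4. $\square$

We remark that part ii remains true without the boundedness hypothesis, which was used there only to obtain $A_*=B_*$. In that setting one can use the customary argument (compare Kanzow & Krüger, 2026, theorem 3.4). Along the chosen subsequence, $\Lambda_k\to\Lambda_*$, so $\rho_{k-1}r_k$ is bounded on it. If $A_*\ne B_*$, the nondecreasing sequence $\{\rho_k\}$ is therefore bounded. Then the test in step 3 fails only finitely often, so $r_k\to0$, a contradiction.

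## References

Andreani, R., Birgin, E. G., Martínez, J. M., & Schuverdt, M. L. (2007). On augmented Lagrangian methods with general lower-level constraints. *SIAM Journal on Optimization*, *18*, 1286–1309.

Chen, W., Ji, H., & You, Y. (2016). An augmented Lagrangian method for $\ell_1$-regularized optimization problems with orthogonality constraints. *SIAM Journal on Scientific Computing*, *38*, B570–B592.

De Marchi, A., Jia, X., Kanzow, C., & Mehlitz, P. (2023). Constrained composite optimization and augmented Lagrangian methods. *Mathematical Programming*, *201*, 863–896.

Deng, K., & Peng, Z. (2019). *An inexact augmented Lagrangian method for nonsmooth optimization on Riemannian manifold*. arXiv:1911.09900.

Dietterich, T. G., Lathrop, R. H., & Lozano-Pérez, T. (1997). Solving the multiple instance problem with axis-parallel rectangles. *Artificial Intelligence*, *89*, 31–71.

Edelman, A., Arias, T. A., & Smith, S. T. (1998). The geometry of algorithms with orthogonality constraints. *SIAM Journal on Matrix Analysis and Applications*, *20*, 303–353.

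Kanzow, C., & Krüger, J. (2026). *Convergence of the safeguarded augmented Lagrangian method under the Polyak-Łojasiewicz constraint qualification for constrained composite optimization*. arXiv:2606.25567.

Liu, T., & O'Neill, M. J. (2026). *An adaptive augmented Lagrangian method for deterministic and stochastic nonconvex optimization*. arXiv:2608.27676.

Rockafellar, R. T., & Wets, R. J.-B. (2009). *Variational analysis*. New York: Springer.

Sun, Y. Y., Ng, M. K., & Zhou, Z. H. (2010). Multi-instance dimensionality reduction. In *Proceedings of the 24th AAAI Conference on Artificial Intelligence*. Menlo Park, CA: AAAI.

Wen, Z., & Yin, W. (2013). A feasible method for optimization with orthogonality constraints. *Mathematical Programming*, *142*, 397–434.

Xu, M., Jiang, B., Liu, Y.-F., & So, A. M.-C. (2024). *On the oracle complexity of a Riemannian inexact augmented Lagrangian method for Riemannian nonsmooth composite problems*. arXiv:2410.00482.

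Zhu, H., Liao, L.-Z., & Ng, M. K. (2018). Multi-instance dimensionality reduction via sparsity and orthogonality. *Neural Computation*, *30*, 3281–3308.

Zhu, H., Zhang, X., Chu, D., & Liao, L.-Z. (2017). Nonconvex and nonsmooth optimization with generalized orthogonality constraints: An approximate augmented Lagrangian method. *Journal of Scientific Computing*, *72*. doi:10.1007/s10915-017-0359-1.
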